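# Trimmed Flows Characterize Exactly Feasible Byzantine-Resilient Resource Allocation Over Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks which allocations remain reachable if the honest agents must never exceed their joint budget, although each may have $b$ Byzantine neighbors. The network is anonymous: the guarantee may not rely on unique identifiers, the network size or the topology. We prove that an algorithm has this guarantee if and only if its messages implicitly define transfers that pay for every allocation. Consequently, even when nobody attacks, its iterates are supported by a flow in which every agent discards its $b$ largest receipts. For convex Lipschitz costs on down-closed sets, we give an algorithm, TRADE, that meets the budget at every iteration. With one parameter setting, its attack-free cost converges to the best value possible under the guarantee, on every graph. With another, its limiting optimality gap under attack is $O(b/h)$, where $h$ is the expansion of the honest subgraph.

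**Index Terms**—Resource allocation, Byzantine-resilience, anonymous network, conservation law.

## I. INTRODUCTION

Decentralized resource allocation commonly rests on a conservation law. In weighted gradient methods, the allocations always add up to the budget [2]. In the attack-free baseline of Wang, Liu and Ling [1], the tracking variables always add up to the total demand. Their Byzantine-resilient algorithm BREDA replaces averaging with coordinate-wise trimmed mean, and this identity is lost. We ask whether any conservation law can survive Byzantine neighbors, and exactly what it costs.

### A. Related Works

*Byzantine-Resilient Resource Allocation:* The work of [3] protects feasibility by tightening the constraints, but needs a central coordinator. Over decentralized networks, [1] proves convergence to a neighborhood of a regularized saddle point. The dual-domain defenses of [4] reach a neighborhood of the optimum, for smooth, strongly convex costs and sufficiently contractive aggregation rules. The online algorithms of [5] have a cumulative violation bound that is linear in time. None of [1], [4], [5] guarantees the honest budget, and we know of no earlier characterization of the algorithms that do. For consensus problems, [6] develops defenses by clipping along edges.

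*Flows and Conservation Laws:* Requiring flow conservation to survive the failure of any $b$ incoming arcs is the robust flow model of Bertsimas, Nasrabadi and Stiller [7]. There it is a modeling choice, and it can be arbitrarily more conservative than path-based models [8]. We show that anonymous algorithms are forced to obey it. The principle that a conserved sum has a local flux is known for cellular automata [9], [10]. Our gluing argument descends from the covering arguments of [11], [12], and resembles the use of graph covers in [13]. The link accounts in our algorithms are inspired by [14], [15].

### B. Our Contributions

**C1)** We characterize all anonymous algorithms that guarantee the honest budget, with no restriction on memory, messages or computation. Their attack-free iterates are feasible for an explicit trimmed-flow problem. For degrees of at least $3b+2$, this remains true if the guarantee is required only under the graph condition of [1] and with at most $b$ Byzantine agents in total.

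**C2)** For convex Lipschitz costs on down-closed sets, we propose TRADE, which never exceeds the budget and needs no connectivity condition for this. One setting matches the attack-free bound in C1 on every instance. Another has a bounded optimality gap under attack whenever the honest subgraph is connected.

**C3)** We extend the exact attack-free optimum to convex coupling constraints that each agent can strictly satisfy on its own.

### C. Paper Organization and Notations

Section II states the problem and Section III the characterization. Sections IV and V develop and analyze TRADE. Section VI works out two examples, and Section VII concludes. Proofs of the general results are in the appendices.

Vector inequalities are coordinate-wise, $(\cdot)_+$ is the positive part, $\Pi$ is projection, and $\|\cdot\|$ is the Euclidean norm. For a finite family $u=(u_j)$ of nonnegative scalars or vectors,
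$$T_b(u):=\max_{|S|\le b}\sum_{j\in S}u_j$$
is the sum of the $b$ largest entries, taken separately in each coordinate.

## II. PROBLEM FORMULATION

The agents form a finite, simple, undirected graph, with honest set $\mathcal H$ and Byzantine set $\mathcal B$. Agent $i$ has neighbors $\mathcal N_i$, of which $\mathcal H_i$ are honest and $\mathcal B_i$ are Byzantine. The honest subgraph $\mathcal G_{\mathcal H}$ has edge set $\mathcal E_{\mathcal H}$. The oracle problem of [1] is
$$\min_{\Theta}\ f(\Theta):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(\theta_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal H}(\theta_i-s)\le0,\quad\theta_i\in C_i.\tag{1}$$
Here $s\in\mathbb R^D$ is the budget per agent, $C_i$ is compact and $f_i$ is continuous. Let $f^*$ be the optimal value.

Communication is synchronous. The *local data* of an agent are $f_i$, $C_i$, $s$, an integer $b\ge1$, its number of links, and anything else it stores, such as weights, labels or random bits. An *algorithm* maps the local data and the messages received on each link to the next outgoing messages. It also outputs an allocation $\theta_i^k\in C_i$ after $k$ rounds.

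Fix any class of permitted local data. An *execution* wires together agents with such data, repetitions allowed, and Byzantine agents that send arbitrary messages. It is *admissible* if $|\mathcal B_i|\le b$ for all $i\in\mathcal H$.

**Definition 1:** An algorithm is *safe at iteration $k$* if every admissible execution satisfies
$$\sum_{i\in\mathcal H}(\theta_i^k-s)\le0.\tag{2}$$
It is *safe* if this holds for all $k$. It is *asymptotically safe* if, in every admissible execution, each coordinate of the left side has a nonpositive upper limit.

Requiring (2) only on connected networks gives the same definition, since it can be summed over components.

**Remark 1:** Allowing arbitrary wiring and repetitions is what we mean by anonymity. An algorithm may use labels, random bits or an estimate of the network size, but (2) must hold whatever their values. The updates in [1], [4] are algorithms in our sense, with the size and the weights read as tuning constants.

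**Example 1 (Electric vehicle charging):** Let $s=15$ kW and $b=1$. Three neighbors promise to give up 4, 3 and 3 kW for a vehicle. The first promise may be false, so the vehicle can count on 6 kW. If it passes this power on, the next vehicle faces the same doubt. One might hope to avoid a loss at every hop by relaying promises along many paths and cross-checking them. The next section shows that no safe algorithm can.

## III. CONSERVATION LAW OF SAFE ALGORITHMS

The *transcript* $t_{ij}^k$ is the pair of message sequences that $i$ sends to and receives from $j$ in the first $k$ rounds. Write $\bar t$ for $t$ with the two sequences swapped, so that $t_{ji}^k=\bar t_{ij}^k$.

**Theorem 1:** An algorithm is safe at iteration $k$ if and only if there is a map $\phi$ from transcripts to $\mathbb R^D$, with $\phi(\bar t)=-\phi(t)$, such that every admissible execution satisfies
$$\theta_i^k-s\le\sum_{j\in\mathcal H_i}\phi(t_{ij}^k),\qquad\forall i\in\mathcal H.\tag{3}$$

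One map serves all graphs, all permitted costs and all attacks. Whatever the designer meant the messages to say, the conversation on a link determines an amount of resource that has crossed it.

An agent cannot tell which of its links are honest. This leads to the *trimmed problem*
$$\begin{aligned}f_b^*:=\min_{\Theta,z}\ &f(\Theta)\\ \text{s.t.}\ &\theta_i-s+\sum_{j\in\mathcal H_i}z_{ij}\le\sum_{j\in\mathcal H_i}z_{ji}-T_b(z_{\cdot i}),\\&\theta_i\in C_i,\quad z_{ij}\ge0,\qquad\forall i\in\mathcal H,\ j\in\mathcal H_i.\end{aligned}\tag{4}$$
Here $z_{ij}\in\mathbb R^D$ is the flow from $i$ to $j$. The families $z_{\cdot i}$ and $z_{i\cdot}$ collect the inflows and outflows of $i$. We call $\Theta$ *$b$-trimmed* if it is feasible in (4) for some $z$.

**Theorem 2:** Let an algorithm be safe at iteration $k$. In every execution with $|\mathcal B_i|\le c\le b$ for all $i\in\mathcal H$, the allocation $\Theta^k$ is $(b-c)$-trimmed. In particular, $f(\Theta^k)\ge f_b^*$ when $\mathcal B=\emptyset$. For an asymptotically safe algorithm, the same holds for every limit point of $\{\Theta^k\}$.

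The trimmed allocations have the following dual description.

**Proposition 1:** An allocation with $\theta_i\in C_i$ is $b$-trimmed if and only if $\sum_{i\in\mathcal H}x_i(\theta_i-s)\le0$ for all scalar weights satisfying
$$x_i\ge0,\qquad\sum_{j\in\mathcal H_i}(x_i-x_j)_+\le b\,x_i,\qquad\forall i\in\mathcal H.\tag{5}$$

The weights play the role of prices, and (5) takes the place of dual consensus.

Definition 1 may seem demanding, since it includes poorly connected networks with many attackers. We therefore consider the graph condition under which BREDA is analyzed.

**Assumption 1** ([1, Assumption 3]): Every honest agent has $|\mathcal B_i|\le b<|\mathcal N_i|/3$. Whichever $b$ incoming links are deleted at each agent of $\mathcal G_{\mathcal H}$, some honest agent still has a directed path to all the other honest agents.

**Theorem 3:** Let the permitted degrees be all integers that are at least $3b+2$, and fix $k$. Suppose that (2) holds in all executions that satisfy Assumption 1 and have $|\mathcal B|\le b$. Then the algorithm is safe at iteration $k$.

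The conclusion also holds if "$|\mathcal B|\le b$" is replaced by the following, for any fixed $\epsilon>0$: at most an $\epsilon$ fraction of the agents are Byzantine, and each of them sends the same message to all its neighbors.

**Remark 2:** If (2) must hold with equality, then equal splitting is the only possible attack-free outcome. Indeed, summing the constraints of (4) gives $\sum_iT_b(z_{\cdot i})\le0$. Hence $z=0$, and $\theta_i^k=s$ for all $i$.

## IV. SAFE DECENTRALIZED RESOURCE ALLOCATION

A generic solver for (4) is not safe, because a relay may pass on resources before they arrive. We propose trimmed-receipt allocation over decentralized networks (TRADE), in which prices prevent this.

**Assumption 2:** We have $s\ge0$. Each $C_i\subset\mathbb R_+^D$ is nonempty, compact, convex and down-closed, meaning that $0\le\theta'\le\theta\in C_i$ implies $\theta'\in C_i$. Each $f_i$ is convex and $\Lambda$-Lipschitz in the $\ell_1$-norm, for a common known $\Lambda$.

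The charging example of [1] satisfies Assumption 2.

Each directed link $(i,j)$ has a price $p_{ij}^k\in[0,\Lambda]^D$, of which both ends keep a copy. Fix common step sizes $\gamma^k>0$ and an integer $0\le a\le b$. At iteration $k$, agent $i$ chooses a tentative allocation $\hat\theta_i^k\in C_i$, offers $o_{ij}^k\ge0$ and requests $r_{ji}^k\ge0$, for $j\in\mathcal N_i$. They minimize
$$f_i(\hat\theta_i)+\sum_{j\in\mathcal N_i}\Big[\langle p_{ji}^k,r_{ji}\rangle-\langle p_{ij}^k,o_{ij}\rangle+\frac{\gamma^k}2\big(\|r_{ji}\|^2+\|o_{ij}\|^2\big)\Big]+T_a\big((\langle p_{ij}^k,o_{ij}\rangle)_j\big)\tag{6}$$
subject to
$$\hat\theta_i-s+\sum_{j\in\mathcal N_i}o_{ij}\le\sum_{j\in\mathcal N_i}r_{ji}-T_b(r_{\cdot i}).\tag{7}$$
This local convex problem is feasible and coercive, so it has a minimizer. Ties are broken by a fixed rule.

Constraint (7) discards the $b$ largest receipts, which guards against false sellers. The last term of (6) discards the $a$ largest revenues, which guards against false buyers. The remaining updates are
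$$p_{ij}^{k+1}=\Pi_{[0,\Lambda]^D}\big[p_{ij}^k+\gamma^k(r_{ij}^k-o_{ij}^k)\big],\tag{8}$$
$$\theta_i^{k+1}=\frac1{\Gamma^{k+1}}\sum_{l=0}^{k}\gamma^l\hat\theta_i^l,\qquad\Gamma^{k+1}:=\sum_{l=0}^k\gamma^l.\tag{9}$$

> **Algorithm 1: TRADE**
>
> Initialization: All prices equal $\Lambda\mathbf 1$, and $\theta_i^0=0$.
>
> For $k=0,1,2,\dots$, each honest agent $i$:
> 1. Solves (6)–(7).
> 2. Sends $(o_{ij}^k,r_{ji}^k)$ to each neighbor $j$, and reads missing or malformed messages as zero.
> 3. Updates its copies of $p_{ij}$ and $p_{ji}$ by (8), and its allocation by (9).

## V. CONVERGENCE ANALYSIS

**Theorem 4:** Under Assumption 2, TRADE is safe. Suppose further that $|\mathcal B_i|\le a$ for all $i\in\mathcal H$. Then for every attack, every $k\ge1$ and every feasible point $(\Theta',z)$ of (4),
$$f(\Theta^k)\le f(\Theta')+\frac{\Lambda}{|\mathcal H|}\sum_{i\in\mathcal H}\|T_a(z_{i\cdot})\|_1+\frac{D\Lambda^2|\mathcal E_{\mathcal H}|+\|z\|^2\sum_{l<k}(\gamma^l)^2}{|\mathcal H|\,\Gamma^k}.\tag{10}$$

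To compare with the oracle, let $n=|\mathcal H|\ge2$, and let $\partial S$ be the set of honest edges leaving $S$. Define the expansion
$$h:=\min_{\emptyset\ne S\subsetneq\mathcal H}\frac{n\,|\partial S|}{|S|\,(n-|S|)}.$$
It is at least the algebraic connectivity of $\mathcal G_{\mathcal H}$. For a solution $\Theta^*$ of (1), put $R_d:=\max_i[\theta_i^*]_d-\min_i[\theta_i^*]_d$ and $R:=\sum_dR_d$.

**Corollary 1:** Let Assumption 2 hold and $\gamma^k=(k+1)^{-1/2}$.

(i) If $a=0$ and $\mathcal B=\emptyset$, then $0\le f(\Theta^k)-f_b^*=O(\log k/\sqrt k)$.

(ii) If $a=b$ and $\mathcal G_{\mathcal H}$ is connected, then every admissible execution satisfies
$$0\le f(\Theta^k)-f^*\le\frac{2b\Lambda R}{h}+O\Big(\frac{\log k}{\sqrt k}\Big).\tag{11}$$

The hidden constants depend on the instance but not on the Byzantine messages.

By Theorem 2 and part (i), **the best attack-free cost of a safe algorithm is exactly $f_b^*$ on every instance satisfying Assumption 2.** Every $b$-trimmed $\Theta'$ is also reachable in the limit, by running TRADE with the boxes $[0,\theta_i']$ and the costs $-\mathbf 1^T\theta_i$. Note that $a=0$ protects only the budget under attack, whereas $a=b$ protects the cost too but need not attain $f_b^*$.

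Exact optimality extends to other guarantees.

**Theorem 5:** Replace $\theta_i-s$ in Definition 1, (3) and (4) by $g_i(\theta_i)$, where $g_i$ is a continuous vector-valued function included in the local data. Then Theorems 1–3 remain true.

Suppose also that $C_i$, $f_i$ and the entries of $g_i$ are convex, and that each agent has a point $\theta_i^\circ\in C_i$ at which all entries of $g_i$ are negative. Then there is a safe algorithm whose cost converges to the optimal value of the modified problem (4) in every attack-free execution.

For example, let $s>0$, $\{0,s\}\subset C_i$ and $\epsilon>0$. The choice $g_i=(\theta_i-s,\ f_i(\theta_i)-f_i(s)-\epsilon)$ also ensures that no admissible attack makes the average cost exceed that of equal splitting by more than $\epsilon$. The choice $g_i=(\theta_i-s-\epsilon\mathbf 1,\ s-\theta_i-\epsilon\mathbf 1)$ gives equality constraints with tolerance $\epsilon$.

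## VI. CASE STUDIES

Both cases are analytical; we report no simulations.

### A. Case 1: Complete Network

Let the graph be complete and $\mathcal B=\emptyset$. Scale a nonzero solution of (5) so that its largest entry is 1. Then $\sum_j(1-x_j)\le b$, so $x$ is a convex combination of indicators of sets that omit at most $b$ agents. By Proposition 1, an allocation is $b$-trimmed if each such set meets its own budget.

Every algorithm that guarantees (2) must satisfy this condition, because the omitted agents could be Byzantine agents who follow the protocol. On complete networks, Corollary 1(i) is therefore optimal even against algorithms with identifiers or a coordinator.

### B. Case 2: Chain of Cliques

Arrange $2m$ cliques of size $q\ge2b+1$ in a row, and join consecutive cliques completely. Let $\mathcal B=\emptyset$, $D=1$, $s>0$ and $C_i=[0,2s]$. Take $f_i=0$ on the left half and $f_i(\theta)=-\theta$ on the right half. Equal splitting costs $-s/2$, while $f^*=-s$.

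Call a nonempty set of honest agents *closed* if each member has at most $b$ honest neighbors outside it. Here a closed set contains at least $q-b>q/2$ agents of every clique. Any two closed sets thus meet, and Assumption 1 holds (see Step 2 of Appendix B).

Put $\rho=1-b/q$. Set $x_i=1$ on the right half, and $x_i=\rho^l$ on the $l$-th clique to the left of the middle. These weights satisfy (5), so Proposition 1 gives
$$f_b^*\ge-\frac s2-\frac s{2m}\sum_{l=1}^m\rho^l.\tag{12}$$
Resources decay exponentially with the distance traveled. A safe algorithm obtains at most a fraction $q/(bm)$ of the gain over equal splitting, although nobody attacks.

This example also shows that (11) has the right order. Route one unit between every pair of agents, spread evenly over shortest paths. By symmetry, no edge carries more than $m^2$, so $h\ge n/m^2=2q/m$. With $\Lambda=1$ and $R=2s$, the limit in (11) is at most $2sbm/q$. If $mb\le q$, then $1-\rho^l\ge lb/(2q)$ for $l\le m$, and (12) gives $f_b^*-f^*\ge sbm/(8q)$. The two bounds differ by a factor of at most 16.

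**Remark 3:** Anonymity cannot be dropped from Theorem 2. Give the agents unique, authenticated identifiers and a description of this labeled chain. An agent whose identifier, data or neighbors disagree with the description takes 0 and floods an alarm. Left agents take 0. A right agent takes $(2-b/q)s$ if no alarm arrives within $2mq$ rounds, and $s$ otherwise.

If an honest agent takes more than $s$, its honest component is a closed subset of the chain. That component contains at least $m(q-b)$ left agents, so it meets its budget. Without attacks, this algorithm obtains a fraction $1-b/q$ of the gain for every $m$.

## VII. CONCLUSION AND FUTURE WORKS

In anonymous networks, the honest budget can be guaranteed only through transfers, and in attack-free runs every agent must forgo its $b$ largest receipts. Under Assumption 2, TRADE loses nothing more in the limit. The exact optimal cost under attack on a given graph remains open. So does the extension of Theorem 3 to asymptotic safety and to degree $3b+1$.

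## APPENDIX A
## PROOFS OF THEOREMS 1 AND 2 AND PROPOSITION 1

Summing (3) over $\mathcal H$ gives (2), because the two ends of each honest link cancel. For the converse, we treat each coordinate separately.

A *record* $P$ consists of an honest agent's local data, the messages it receives on each link in the first $k$ rounds, and a marking of its links as honest or Byzantine. Let $\mathcal P$ be the set of records that occur in admissible executions. A record determines the excess $y(P)=\theta_i^k-s$ and the transcript of each link. In the real vector space with one basis vector $e_t$ per transcript, define
$$u(P):=\sum_{\text{honest links of }P}(e_t-e_{\bar t}),$$
where $t$ is the transcript of the link. The records of any one execution satisfy $\sum u(P)=0$.

**Step 1: Glue records into a network.** We claim that, for finitely supported weights $n_P\ge0$,
$$\sum_Pn_Pu(P)=0\quad\Longrightarrow\quad\sum_Pn_Py(P)\le0.\tag{13}$$
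On a fixed finite support, the solutions of the left side form a rational polyhedral cone, which is generated by integer points. We may therefore assume that all $n_P$ are even integers.

Take $n_P$ agents with record $P$, with their links unconnected. The coefficient of $e_t$ shows that $t$ and $\bar t$ occur on equally many honest link ends. If $t=\bar t$, this number is even. Hence the honest ends split into pairs with mutually reversed transcripts. Number the pairs $1,\dots,L$.

Make $M=2L+1$ copies of this collection, indexed by $\nu\in\mathbb Z_M$. Join the first end of pair $l$ in copy $\nu$ to its second end in copy $\nu+l$. The residues $\pm1,\dots,\pm L$ are distinct and nonzero, so the graph is simple. Attach to each Byzantine end a new Byzantine agent that replays the recorded messages.

This execution is admissible. If all agents have received their recorded messages so far, they send their recorded messages next, and these are what their partners' records prescribe. By induction, every agent reproduces its record. Safety gives $M\sum_Pn_Py(P)\le0$, proving (13).

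**Step 2: Construct $\phi$.** Let $W$ be the convex cone generated by the vectors $u(P)$. Each $-u(P)$ is the sum of $u$ over the other agents of an execution containing $P$. Thus $W$ is a vector space. For $w\in W$, put
$$\sigma(w):=\sup\Big\{\sum_Pn_Py(P):\ n_P\ge0\text{ finitely supported},\ \sum_Pn_Pu(P)=w\Big\}.$$
Adding a fixed representation of $-w$ and applying (13) shows that $\sigma(w)$ is finite. Also, $\sigma(0)=0$, and $\sigma$ is superadditive and positively homogeneous.

The Hahn–Banach theorem, applied to the sublinear function $-\sigma$, gives a linear function $\ell\ge\sigma$ on $W$. Extend $\ell$ linearly to the whole space and set $\phi(t):=\ell(e_t-e_{\bar t})$. Then $\phi(\bar t)=-\phi(t)$, and $y(P)\le\sigma(u(P))\le\ell(u(P))$ is (3). This proves Theorem 1.

**Step 3: Trim.** Take an execution as in Theorem 2, an honest agent $i$, and $S\subseteq\mathcal H_i$ with $|S|\le b-c$. Cut the link between $i$ and each $j\in S$, and attach replaying Byzantine agents to both ends. No honest agent's messages change. Agent $i$ now has at most $b$ Byzantine neighbors, and each $j\in S$ has at most $c+1\le b$. Hence (3) gives
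$$\theta_i^k-s\le\sum_{j\in\mathcal H_i\setminus S}\phi(t_{ij}^k).\tag{14}$$
Set $z_{ji}:=\phi(t_{ij}^k)_+$, so that $\phi(t_{ij}^k)=z_{ji}-z_{ij}$. Let $S$ index the $b-c$ largest positive entries of $z_{\cdot i}$, or all positive entries if there are fewer. Then (14) is the constraint of (4) with $T_{b-c}$.

**Step 4: Treat limit points.** Suppose that $\Theta^k$ converges along a subsequence. Let $\mathcal P$ now consist of the records, over all rounds, of the given execution and its finitely many cut versions from Step 3. Define $y(P)$ as the limit of the excess along the subsequence. A glued execution reproduces these records forever, so asymptotic safety gives (13). Steps 2 and 3 are unchanged. This proves Theorem 2.

**Step 5: Dualize.** In one coordinate, let $K$ be the set of $y\in\mathbb R^{\mathcal H}$ for which some $z\ge0$ satisfies $y_i\le\sum_j(z_{ji}-z_{ij})-T_b(z_{\cdot i})$ for all $i$. It is a polyhedral cone, so it suffices to show that (5) describes its polar. If $x$ satisfies (5) and $y\in K$, then
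$$\sum_ix_iy_i\le\sum_i\Big[\sum_{j\in\mathcal H_i}(x_i-x_j)_+z_{ji}-x_iT_b(z_{\cdot i})\Big]\le0.$$
The last inequality holds because the coefficients $(x_i-x_j)_+$ lie in $[0,x_i]$ and sum to at most $bx_i$.

Conversely, let $x$ be in the polar. Since $K$ contains all nonpositive vectors, $x\ge0$. Send one unit to $i$ from each member of $A=\{j\in\mathcal H_i:x_j<x_i\}$. This shows that $K$ contains the vector equal to $|A|-b$ at $i$, to $-1$ on $A$, and to 0 elsewhere. Its inner product with $x$ is nonpositive, which is (5). ∎

## APPENDIX B
## PROOF OF THEOREM 3

Fix an admissible execution with $\mathcal H\ne\emptyset$. All degrees in $\mathcal G_{\mathcal H}$ are at least $2b+2$. Join an auxiliary vertex to the vertices of odd degree, orient along Euler tours, and delete that vertex. Every honest agent now has at least $b+1$ incoming arcs.

**Step 1: Build a larger network.** Take honest agents $(i,\nu)\in\mathcal H\times\mathbb Z_M$, and call $\nu$ the level. For each arc $i\to j$, join $(i,\nu)$ to $(j,\nu+1)$, keeping the original link numbering. Add $2b+1$ honest hubs, adjacent to each other and to every agent of level 0. Each hub has degree $2b+|\mathcal H|\ge4b+3$.

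Give $(i,\nu)$ the local data of $i$ for $\nu\ne0$. Give level 0 and the hubs any permitted data of the right degrees, independent of $M$.

For the first variant, use $b$ Byzantine agents, and connect the $l$-th Byzantine link of each honest agent to the $l$-th of them. For the second, use one Byzantine agent per original honest–Byzantine link, joined to all $M$ copies of its honest end. In both variants they replay the original messages on every link. In the second, they broadcast, and their fraction tends to 0 as $M\to\infty$.

**Step 2: Verify Assumption 1.** The degree conditions hold. After the deletions in Assumption 1, every source strongly connected component is closed in the sense of Section VI-B. A digraph with only one source component has a vertex that reaches all others. It thus suffices to show that any two closed sets meet.

A closed set containing $(j,\nu)$ contains one of its at least $b+1$ neighbors at level $\nu-1$. A closed set containing a hub contains an agent of level 0. So every closed set meets level 0, and hence contains at least $b+1$ of the $2b+1$ hubs. Any two therefore meet.

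**Step 3: Reach conclusion.** By induction on the round, an agent whose level has cyclic distance greater than $k$ from 0 receives its original messages in the first $k$ rounds. The number of remaining honest agents is independent of $M$, and their allocations lie in fixed compact sets. For large $M$, the hypothesis gives
$$(M-2k-1)\sum_{i\in\mathcal H}(\theta_i^k-s)\le\text{const}.$$
Letting $M\to\infty$ proves (2). ∎

## APPENDIX C
## PROOFS OF THEOREM 4 AND COROLLARY 1

**Step 1: Bound offers and requests.** We claim that every minimizer of (6)–(7) satisfies
$$\gamma^ko_{ij}^k\le p_{ij}^k,\qquad p_{ji}^k+\gamma^kr_{ji}^k\le\Lambda\mathbf 1.\tag{15}$$
If the first inequality fails in a coordinate, slightly lowering that offer preserves (7) and strictly decreases (6).

If the second fails in coordinate $d$, then $[r_{ji}^k]_d>0$. Lower this request by a small $\delta>0$, which saves more than $\Lambda\delta$. The right side of (7) falls by at most $\delta$ and stays nonnegative. Since $s\ge0$ and $C_i$ is down-closed, (7) can be restored by lowering $[\hat\theta_i]_d$ and the offers in coordinate $d$ by at most $\delta$ in total. This costs at most $\Lambda\delta$, because $f_i$ is $\Lambda$-Lipschitz, prices are at most $\Lambda$, and $T_a$ is monotone. The objective decreases, a contradiction.

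By (15), the projection in (8) is inactive on honest links, and the two copies of each such price agree.

**Step 2: Bound the consumption.** Since $|\mathcal B_i|\le b$, constraint (7) implies $\hat\theta_i^l-s\le\sum_{j\in\mathcal H_i}(r_{ji}^l-o_{ij}^l)$. With $(i,j)$ ranging over directed honest links,
$$\Gamma^k\sum_{i\in\mathcal H}(\theta_i^k-s)\le\sum_{(i,j)}\sum_{l<k}\gamma^l(r_{ij}^l-o_{ij}^l)=\sum_{(i,j)}(p_{ij}^k-\Lambda\mathbf 1)\le0.$$
Together with $\theta_i^0=0\le s$, this proves safety.

**Step 3: Bound the cost.** Let $\Psi^k:=\frac12\sum_{(i,j)}\|p_{ij}^k\|^2$, so that $\Psi^0=D\Lambda^2|\mathcal E_{\mathcal H}|$. Since $\|r-o\|^2\le\|r\|^2+\|o\|^2$ for $r,o\ge0$,
$$\frac{\Psi^{k+1}-\Psi^k}{\gamma^k}\le\sum_{(i,j)}\Big[\langle p_{ij}^k,r_{ij}^k-o_{ij}^k\rangle+\frac{\gamma^k}2\big(\|r_{ij}^k\|^2+\|o_{ij}^k\|^2\big)\Big].$$
Let $J_i^k$ be the minimum of (6). As $|\mathcal B_i|\le a$, the term $T_a$ is at least the total revenue on Byzantine links. All other terms on those links are nonnegative. Hence
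$$\sum_{i\in\mathcal H}f_i(\hat\theta_i^k)+\frac{\Psi^{k+1}-\Psi^k}{\gamma^k}\le\sum_{i\in\mathcal H}J_i^k.\tag{16}$$

Agent $i$ could instead choose $\theta_i'$, with $o_{ij}=z_{ij}$ and $r_{ji}=z_{ji}$ on honest links and zero on the others. This satisfies (7), and the linear price terms cancel in the sum over $\mathcal H$. Therefore
$$\sum_{i\in\mathcal H}J_i^k\le\sum_{i\in\mathcal H}\big[f_i(\theta_i')+\Lambda\|T_a(z_{i\cdot})\|_1\big]+\gamma^k\|z\|^2.\tag{17}$$
Combine (16) and (17), multiply by $\gamma^k$, and sum over the iterations. Then $\Psi^k\ge0$ and Jensen's inequality give (10).

**Step 4: Reach conclusion.** Corollary 1(i) follows from (10) and Theorem 2. For (ii), we use Gale's theorem [16] in the following form. If demands $v_i$ sum to zero and $|\sum_{i\in S}v_i|\le\kappa|\partial S|$ for all $S$, then some flow with values in $[0,\kappa]$ has net inflow $v_i$ at each $i$.

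Fix a coordinate $d$ and suppress it on $\theta$ and $s$. Let $\bar\theta\le s$ be the average of the $\theta_i^*$, and put $\kappa=R_d/h$. Then
$$\Big|\sum_{i\in S}(\theta_i^*-\bar\theta)\Big|\le\frac{|S|(n-|S|)}nR_d\le\kappa|\partial S|.$$
So there is a flow $w$ with values in $[0,\kappa]$ and net inflows $\theta_i^*-\bar\theta$.

Put $\alpha=b\kappa/(s+b\kappa)$, or $\alpha=0$ if $\kappa=0$. Set $\theta_i'=(1-\alpha)\theta_i^*$ and $z=(1-\alpha)w$. Then $T_b(z_{\cdot i})\le(1-\alpha)b\kappa=\alpha s$, and
$$\theta_i'-s\le\sum_{j\in\mathcal H_i}(z_{ji}-z_{ij})-\alpha s.$$
Doing this in every coordinate gives a feasible point of (4), since the sets $C_i$ are down-closed.

The scaling in coordinate $d$ raises the average cost by at most $\Lambda\alpha\bar\theta\le\Lambda b\kappa$. That coordinate contributes at most $\Lambda b\kappa$ to the second term of (10). Summing over $d$ gives the upper bound in (11), and the lower bound follows from safety. ∎

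## APPENDIX D
## PROOF OF THEOREM 5

The proofs of Theorems 1–3 use only that the excess is determined by the record, is continuous in the allocation, and is bounded for fixed local data. They therefore apply to $g_i$.

**Step 1: Define the algorithm.** Both ends of each directed link keep a vector account $Q_{ij}$, initially zero. Let $\theta_i^0=\theta_i^\circ$, $\gamma^k=(k+1)^{-1/2}$ and
$$\psi(Q):=\sum_d\big(1-\sqrt{[Q]_d}\big)_+^2.$$
The function $\psi$ is convex and bounded on the nonnegative orthant. Agent $i$ minimizes
$$\gamma^kf_i(\hat\theta_i)+\sum_{j\in\mathcal N_i}\big[\psi(Q_{ji}^k-\gamma^kr_{ji})-\psi(Q_{ji}^k)+\psi(Q_{ij}^k+\gamma^ko_{ij})-\psi(Q_{ij}^k)\big].\tag{18}$$
The constraints are $\hat\theta_i\in C_i$, $o_{ij}\ge0$, $0\le\gamma^kr_{ji}\le Q_{ji}^k$, and (7) with $g_i(\hat\theta_i)$ in place of $\hat\theta_i-s$. They define a compact set containing $(\theta_i^\circ,0,0)$. After exchanging offers and requests, the agents apply (9) and set
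$$Q_{ij}^{k+1}=\big(Q_{ij}^k+\gamma^k(o_{ij}^k-r_{ij}^k)\big)_+.$$

The positive part is inactive on honest links. The argument of Step 2 in Appendix C and the convexity of $g_i$ give $\Gamma^k\sum_{i\in\mathcal H}g_i(\theta_i^k)\le-\sum_{(i,j)}Q_{ij}^k\le0$. The algorithm is thus safe.

**Step 2: Bound one iteration.** Let $\mathcal B=\emptyset$ and $\Psi^k:=\sum_{(i,j)}\psi(Q_{ij}^k)$. For $v\ge0$ and $0\le w\le Q$, convexity in each coordinate gives
$$\psi(Q+v-w)+\psi(Q)\le\psi(Q+v)+\psi(Q-w).$$
Hence $\Delta^k:=\gamma^k\sum_if_i(\hat\theta_i^k)+\Psi^{k+1}-\Psi^k$ is at most the sum of the minima of (18). It is therefore at most the sum of (18) at any feasible local choices.

Let $(\Theta',z)$ solve the modified problem (4), and put $V=\sum_if_i(\theta_i')$. Choose $\zeta>0$ with $g_i(\theta_i^\circ)\le-\zeta\mathbf 1$ for all $i$. Then choose $\delta\in(0,1/2)$ so small that
$$\sum_if_i(\theta_i^\circ)+\zeta\big(1-(2\delta)^{-1/2}\big)\le V.\tag{19}$$
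Take $k$ large enough that $\gamma^k\max\{\zeta,\|z\|\}\le\delta/2$. There are two cases.

- *All account entries are at least $\delta$.* The choices given by $(\Theta',z)$ are feasible. Their first-order terms in $\psi$ cancel, and $\nabla\psi$ is Lipschitz where all entries are at least $\delta/2$. Thus $\Delta^k\le\gamma^kV+O((\gamma^k)^2)$.
- *Some entry of some $Q_{ij}^k$ is below $\delta$.* Let every agent choose its point $\theta^\circ$, and let the only nonzero offer or request be an offer of $\zeta$ from $i$ in that entry. The slope of $\psi$ along this deposit is at most $1-(2\delta)^{-1/2}$. By (19), $\Delta^k\le\gamma^kV$.

**Step 3: Reach conclusion.** Sum these bounds and divide by $\Gamma^k$. The sequence $\Psi^k$ is bounded, $\Gamma^k\to\infty$, and $\sum_{l<k}(\gamma^l)^2/\Gamma^k\to0$. Jensen's inequality gives $\limsup_k\sum_if_i(\theta_i^k)\le V$. Theorem 2 gives $\sum_if_i(\theta_i^k)\ge V$ for every $k$. ∎
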